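# Global Convergence of Pontryagin Learning with Controlled Volatility and Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the deep Pontryagin scheme of Dupret and Cheridito, in its continuous-time form, finds the global optimum of uniformly elliptic jump-diffusion control problems. The drift, the volatility, the jump sizes and the jump intensity may all be controlled. The horizon, the dimension and the initial policy are arbitrary. We assume no concavity in the state, only that the Bellman Hamiltonian of the value function is strongly concave in the action. After $k$ iterations the error is $O(k^{-k/3})$, up to a power of the update errors. For convergence alone, it suffices that these errors vanish along the simulated trajectories, even from a single initial state. The same proof gives global linear convergence of the proximal policy gradient method with controlled volatility. The main tool is a gradient estimate for parabolic systems that does not depend on the regularity of the current policy.

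## 1. Introduction

Numerical methods for stochastic control usually rest either on the Hamilton–Jacobi–Bellman (HJB) equation or on the Pontryagin maximum principle (PMP). The second route is attractive in high dimension, since adjoints can be sampled by differentiating simulated trajectories. However, the PMP is only a necessary condition, and its classical converse requires concavity in the state (Framstad et al., 2004).

Dupret and Cheridito (2026) recently introduced a deep PMP scheme for jump-diffusions. It regresses pathwise adjoints, computed with frozen actions, onto the state. It then reconstructs the Brownian and jump coefficients of the adjoint from the fitted field, at the *new* action, and enforces Hamiltonian stationarity. They prove consistency of the time discretization for a fixed control and report accurate results on nonconcave problems. Whether the iteration converges is left open.

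Existing results on related methods do not settle this question. Modified successive approximation schemes improve the objective and approach stationarity, but their global optimality guarantees rely on convexity (Kerimkulov et al., 2021; Sethi and Šiška, 2024). Reisinger et al. (2023) prove linear convergence of a proximal gradient scheme for uncontrolled volatility, under conditions such as a short horizon or a large control cost. Davey and Zheng (2025) allow controlled volatility for linear dynamics and sufficiently convex costs, and describe the general case as largely open. Other recent methods introduce a second-order adjoint when the volatility is controlled (Domingo-Enrich and Han, 2026; Huh et al., 2026; Ji and Liu, 2026). For the gradient flow of the reward, Zhou and Lu (2023) obtain global convergence with controlled volatility, assuming that the controls stay bounded in $C^{2,4}$.

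There are two obstacles. The frozen adjoint is not the gradient of the current reward, so the monotonicity behind policy iteration (Jacka and Mijatović, 2017) is unavailable. Moreover, the next volatility depends on the *derivative* of the current adjoint. Classical bounds on this derivative depend on the modulus of continuity of the current policy, which may deteriorate at every step.

Theorem 4.1 overcomes both obstacles. First, the scheme converges to the global optimum from any initial policy, with no uniform regularity assumption on the iterates. Second, the convergence is faster than geometric. Third, training errors need only vanish on-policy, although path laws with different volatilities are mutually singular. Fourth, the result covers the proximal gradient scheme and control-dependent intensities, which Dupret and Cheridito list as future work.

The proof combines the perturbation method of Caffarelli (1989) and Wang (1992) with lower bounds on occupation measures, which go back to Fabes and Stroock (1984) and Evans (1985). A related combination underlies the partial regularity theorem of Armstrong et al. (2012). Exponential time weights were used for policy iteration by Kerimkulov et al. (2020). The new ingredient is Proposition 3.2.

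## 2. Preliminaries

Fix $T>0$, a compact convex set $A\subset\mathbb R^m$, a $d$-dimensional Brownian motion $W$ and a finite measure $\nu$ on $E=\mathbb R^\ell\setminus\{0\}$. Under a predictable $A$-valued control $\alpha$, the state evolves in $\mathbb R^n$ by

$$dX_t=b(t,X_t,\alpha_t)\,dt+\sigma(t,X_t,\alpha_t)\,dW_t+\int_E\gamma(t,X_{t-},z,\alpha_t)\,\widetilde N^\alpha(dt,dz).\tag{2.1}$$

The measure $N^\alpha$ has compensator $\lambda(t,\alpha_t)\nu(dz)dt$. It is obtained by thinning a Poisson measure, independent of $W$, with intensity $(\sup\lambda)\nu(dz)dt$. We set

$$J^\alpha(t,x)=\mathbb E_{t,x}\Big[\int_t^Tf(s,X_s,\alpha_s)\,ds+F(X_T)\Big],\qquad V=\sup_\alpha J^\alpha .$$

**Assumption 2.1.**

1. The functions $b,\sigma,f,F$ and $\lambda\ge0$ are bounded, together with their derivatives up to order four.
2. The function $\gamma$ is measurable. It and its derivatives in $(t,x,a)$ up to order four are bounded by some $\bar\gamma\in L^2(E,\nu)$.
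3. For some $\kappa>0$, we have $\kappa I\le\frac12\sigma\sigma^\top\le\kappa^{-1}I$.

We write $\nabla=\nabla_x$, and $\mathcal C^s$ for the parabolic Hölder space of bounded functions on $[0,T]\times\mathbb R^n$. A *policy* is a map $\alpha:[0,T]\times\mathbb R^n\to A$ that is Lipschitz in $x$ and $\frac12$-Hölder in $t$. These conditions only ensure well-posedness: **the constants $C$ below never depend on the policy.** The generator is

$$\mathcal L^a\varphi=b^\top\nabla\varphi+\tfrac12\operatorname{Tr}[\sigma\sigma^\top\nabla^2\varphi]+\lambda\int_E\big[\varphi(t,x+\gamma)-\varphi-\gamma^\top\nabla\varphi\big]\nu(dz),$$

and it acts componentwise on vector fields.

**Proposition 2.2.** *Under Assumption 2.1, $V\in\mathcal C^{2+\delta}$ for some $\delta\in(0,1)$, and*

$$\partial_tV+\max_{a\in A}G(t,x,a)=0,\qquad G:=f+\mathcal L^aV .$$

**Assumption 2.3.** There is $\mu>0$ such that $G(t,x,\cdot)$ is $\mu$-strongly concave for every $(t,x)$.

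Section 5.1 gives conditions on the data that imply this. Both assumptions hold from now on, and $\alpha^*(t,x)$ denotes the maximizer of $G$.

For a vector field $p$ and an action $a$, put $q=\nabla p\,\sigma$ and $r(z)=p(t,x+\gamma)-p(t,x)$, with all coefficients evaluated at $a$. The Hamiltonian is

$$H=f+b^\top p+\operatorname{Tr}[\sigma^\top q]+\lambda\int_E\gamma^\top r\,d\nu .$$

Define

$$\mathcal B^a[p]=\mathcal L^ap+\nabla_xH(t,x,a,p,q,r),$$

$$\begin{aligned}\mathcal R^a[p]={}&\nabla_af+(\nabla_ab)^\top p+\operatorname{Tr}[(\nabla_a\sigma)^\top q]+\lambda\int_E(\nabla_a\gamma)^\top r\,d\nu\\&+\nabla_a\lambda\int_E\int_0^1\gamma^\top\big(p(t,x+s\gamma)-p(t,x)\big)\,ds\,d\nu .\end{aligned}$$

If $\lambda$ is uncontrolled, then $\mathcal R^a[p]=\nabla_aH$ is exactly the stationarity residual of Dupret and Cheridito. For smooth $\varphi$, differentiation gives

$$\mathcal B^a[\nabla\varphi]=\nabla_x(f+\mathcal L^a\varphi),\qquad \mathcal R^a[\nabla\varphi]=\nabla_a(f+\mathcal L^a\varphi).\tag{2.2}$$

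**Proposition 2.4.** *For every policy $\alpha$, we have $J^\alpha\in\mathcal C^{2+\delta}$, and the linear system*

$$\partial_tp+\mathcal B^{\alpha(t,x)}[p]=0,\qquad p(T,\cdot)=\nabla F,\tag{2.3}$$

*has a unique solution $p^\alpha\in\mathcal C^{2+\delta}$. Moreover, $\alpha^*$ is a policy and $p^{\alpha^*}=\nabla V$.*

Both propositions are proved in Appendix 7.2. By Itô's formula, $p^\alpha(t,X_t)$ solves the adjoint backward equation with martingale coefficients $q$ and $r$. Hence $p^\alpha$ is the field that the deep PMP regression targets as the time step vanishes (Dupret and Cheridito, 2026, Proposition 3.4).

## 3. Methodology

Fix a policy $\alpha$ and let $h=|\alpha-\alpha^*|$. Let $\Sigma$ and $\Sigma^*$ be $\frac12\sigma\sigma^\top$ evaluated at $\alpha$ and $\alpha^*$, and set

$$\mathcal P=\partial_t+\operatorname{Tr}[\Sigma\nabla^2\,\cdot\,],\qquad \mathcal Se(t,x)=\sup_{y\in\mathbb R^n}\frac{|e(t,x+y)|}{1+|y|}.$$

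The map $a\mapsto\mathcal B^a[\nabla V]$ is uniformly Lipschitz. Subtracting the equations (2.3) for $\alpha$ and $\alpha^*$, we find that $e=p^\alpha-\nabla V$ satisfies

$$|\mathcal Pe|\le K(|\nabla e|+\mathcal Se+h),\quad e(T,\cdot)=0,\quad|\Sigma-\Sigma^*|\le Kh,\quad h\le K,\tag{3.1}$$

with $K$ independent of $\alpha$. The scalar function $e=V-J^\alpha$ also satisfies (3.1), because $(\partial_t+\mathcal L^\alpha)(V-J^\alpha)=G(\cdot,\alpha)-G(\cdot,\alpha^*)$. For $t>T$, we extend $e$, $h$ and all error terms by zero, and put $\Sigma=\Sigma^*=\Sigma^*(T,\cdot)$.

Since $\Sigma$ has no uniform modulus of continuity, we estimate $\nabla e$ only on average. Let $Q_r(t,x)=[t,t+r^2)\times B_r(x)$ and

$$\langle g\rangle_Q=\Big(\frac1{|Q|}\int_Q|g|^{n+1}\Big)^{\frac1{n+1}},\qquad [g](t,x)=\sup_{0<r\le1}r^\theta\langle g\rangle_{Q_r(t,x)} .$$

The exponent $\theta=\theta(n,\kappa)>0$ is fixed in Appendix 7.3 and satisfies $\theta\le\min\{\frac18,\frac1{n+1}\}$.

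**Lemma 3.1.** *If $0\le g\le1$ and $t\le t'$, then*

$$[g](t,x)\le C\Big(\int_{Q_1(t,x)}g\Big)^{\frac\theta{n+2}},\qquad [g](t,x)\le[g](t',x)+(t'-t)^{\theta/2}.\tag{3.2}$$

*Proof.* We use that $(1\wedge y)^{1/(n+1)}\le y^c$ for $0<c\le\frac1{n+1}$. For the first bound, take $y=|Q_r|^{-1}\int_{Q_1(t,x)}g$ and $c=\frac\theta{n+2}$. For the second, the part of $Q_r(t,x)$ after time $t'$ lies in $Q_r(t',x)$. The remainder has relative measure at most $y=(t'-t)/r^2$, and we take $c=\theta/2$. ∎

**Proposition 3.2.** *There are constants $\beta_0\ge1$ and $C$ with the following property. Let $\beta\ge\beta_0$, $t_0\in[0,T]$ and*

$$\Psi(t,x)=\exp(\beta(T-t))\,(w_0+w_1|x|),\qquad w_0>0,\quad0\le w_1\le w_0 .$$

*Suppose that $e\in\mathcal C^{2+\delta}$ satisfies (3.1) and that $[h]\le\Psi$ for $t\ge t_0$. Then, for $t\ge t_0$,*

$$\mathcal Se\le C\beta^{-1+\theta/2}\,\Psi,\tag{3.3}$$

$$\big[1\wedge(|\nabla e|+\mathcal Se)\big]\le C\beta^{-(1-\theta)/2}\,\Psi+C\,\Psi^{3/2}.\tag{3.4}$$

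The proof is in Appendix 7.3. Estimate (3.4) makes the iteration contract near $\alpha^*$, and the truncation at $1$ is harmless because $A$ is bounded. By (3.2), *every* policy is near $\alpha^*$ in this sense on a short time interval. This is what turns local into global convergence.

The next result, proved in Appendix 7.4, converts on-policy errors into errors in Lebesgue measure.

**Proposition 3.3.** *Fix the law of $X_0$ and a compact set $D\subset(0,T]\times\mathbb R^n$. There are $c,M>0$ such that, for every policy and every Borel set $\Gamma\subset D$,*

$$\mathbb E\int_0^T\mathbf 1_\Gamma(t,X_t)\,dt\ge c|\Gamma|^M .$$

## 4. Numerical method

**Step 1: Adjoint evaluation.** Given the policy $\alpha_k$, the regression targets $p_k:=p^{\alpha_k}$.

**Step 2: Control update.** The deep PMP update seeks $\alpha_{k+1}$ such that $\mathcal R^{\alpha_{k+1}}[p_k]$ lies in the normal cone $\mathcal N_A(\alpha_{k+1})$, which is $\{0\}$ at interior points. Its pointwise error is

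$$\varepsilon_k=\operatorname{dist}\big(\mathcal R^{\alpha_{k+1}}[p_k],\,\mathcal N_A(\alpha_{k+1})\big).\tag{P}$$

The proximal gradient update takes a single projected step instead. Its error is

$$\varepsilon_k=\big|\alpha_{k+1}-\Pi_A\big(\alpha_k+\eta\,\mathcal R^{\alpha_k}[p_k]\big)\big|.\tag{G}$$

Here $0<\eta<2\mu/L^2$, where $L$ is a Lipschitz constant of $\nabla_aG$ in $a$. In both cases, $\varepsilon_k$ collects all discretization, sampling, approximation and optimization errors of the two steps.

**Theorem 4.1 (Global convergence).** *Let Assumptions 2.1 and 2.3 hold. Let $(\alpha_k)_{k\ge0}$ be any sequence of policies, with errors given by (P) or by (G).*

*(i) Let $X^k$ solve (2.1) under $\alpha_k$, with a fixed initial law that may be a point mass. Suppose that*

$$\mathbb E\int_0^T1\wedge\varepsilon_k(t,X^k_t)\,dt\longrightarrow0 .$$

*Then $J^{\alpha_k}\to V$ and $p_k\to\nabla V$ locally uniformly on $[0,T]\times\mathbb R^n$, and $\alpha_k\to\alpha^*$ locally in measure.*

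*(ii) Let $\bar\varepsilon=\sup_{k,x}\int_0^T\int_{B_1(x)}1\wedge\varepsilon_k$ and*

$$\mathcal E_k=\|V-J^{\alpha_k}\|_\infty+\|p_k-\nabla V\|_\infty+\sup_x\|\alpha_k-\alpha^*\|_{L^{n+1}([0,T]\times B_1(x))}.$$

*There are $C,\zeta>0$ and $\vartheta_1\in(0,1)$, independent of the sequence, such that for all $k\ge1$,*

$$\mathcal E_k\le C\big(k^{-k/3}+\bar\varepsilon^{\,\zeta}\big)\ \text{ under (P)},\qquad \mathcal E_k\le C\big(\vartheta_1^{\,k}+\bar\varepsilon^{\,\zeta}\big)\ \text{ under (G)}.$$

The hypothesis of (i) can be replaced by conditions on the two losses of the deep PMP algorithm. For a fitted adjoint field $\hat p_k$, the excess regression loss and the stationarity loss are

$$\ell_k^{\rm reg}=\mathbb E\int_0^T|\hat p_k-p_k|^2(t,X_t^k)\,dt,$$

$$\ell_k^{\rm stat}=\mathbb E\int_0^T\operatorname{dist}^2\big(\mathcal R^{\alpha_{k+1}}[\hat p_k],\mathcal N_A(\alpha_{k+1})\big)(t,X_t^k)\,dt .$$

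**Corollary 4.2.** *Let the fields $\hat p_k\in C^{1,2}$ be uniformly bounded, and let $\Lambda_k\ge1$ bound $\partial_t\hat p_k$, $\nabla\hat p_k$ and $\nabla^2\hat p_k$. If $\ell_k^{\rm stat}\to0$ and $\Lambda_k^j\ell_k^{\rm reg}\to0$ for every $j\ge0$, then the conclusions of Theorem 4.1(i) hold.*

The proofs are in Appendices 7.5 and 7.6.

**Remark 1.** The errors can be made arbitrarily small. The exact update (G) maps policies to policies. For (P), Brouwer's theorem gives a stationary action at each point, and $\mathcal R^a[p_k]$ is uniformly continuous. One may therefore choose such an action on each cell of a fine grid and interpolate across thin layers. Stationary actions need not be unique, and any choice is allowed.

**Remark 2.** The convergence proof uses only (3.1) and the recursion (7.4). It therefore also covers the iteration

$$\partial_tu_{k+1}+\operatorname{Tr}\big[\Sigma(t,x,u_k,\nabla u_k)\nabla^2u_{k+1}\big]+g(t,x,u_k,\nabla u_k)=0$$

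for a uniformly parabolic system with bounded Lipschitz coefficients and a solution $u\in\mathcal C^{2+\delta}$. Here $u_0\in\mathcal C^{2+\delta}$ is arbitrary and $u_{k+1}(T,\cdot)=u(T,\cdot)$. One takes $e_k=u_{k+1}-u$ and $h_k=1\wedge(|u_k-u|+|\nabla u_k-\nabla u|)$. This is an analogue of the Markovian iteration of Bender and Zhang (2008), with gradient-dependent diffusion and without weak coupling.

## 5. Examples

### 5.1 Conditions on the data

Suppose that $b$, $\sigma\sigma^\top$ and $\lambda$ are affine in $a$, that $\gamma$ does not depend on $a$, and that $f$ is uniformly strongly concave in $a$. Then $\mathcal L^aV$ is affine in $a$, so Assumption 2.3 holds. The drift, covariance and jump intensity can thus be controlled with an arbitrarily small quadratic cost, on any horizon and with any smooth bounded dependence on the state.

For general coefficients, including controlled jump sizes, subtract $c|a-a_0|^2$ from $f$, where $a_0\in A$. The bound on $\|V\|_{2+\delta}$ in Appendix 7.2 does not depend on $c\ge0$. Hence Assumption 2.3 holds once $c$ is large.

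### 5.2 The reconstruction of $q$

The following explicit example has an unbounded reward and serves only as an illustration. Let $dX_t=\alpha_t\,dW_t$, $A=[1,3]$, $f=6a-a^2/2$ and $F=-x^2$. Then $p^\alpha=-2x$ for every policy, and $\alpha^*=2$.

The classical method of successive approximations keeps $q=-2\alpha_k$ fixed. It gives $\alpha_{k+1}=\Pi_A(6-2\alpha_k)$, which from $\alpha_0=1$ alternates between $1$ and $3$ on every horizon. The update (P) solves $6-3a=0$ and is exact in one step.

If the fitted field is $\hat p=-2x+s\sin(x/s)$, the update returns $6/(3-\cos(x/s))$, however small $s$ is. This explains the derivative condition in Corollary 4.2.

### 5.3 Ellipticity cannot be dropped

Let $dX_t=\alpha_t\,dt$, $X_0=0$, $A=[-1,1]$, $f=-a^2/2$ and $F=0$. Then $V=0$ and $p^\alpha=0$. Take

$$\alpha_k(t,x)=(-1)^k\,\Pi_{[0,1]}\big(1+(-1)^kkx\big).$$

We have $X^k_t=(-1)^kt$, and the error (P) vanishes along $X^k$ for $t\ge1/(k+1)$. Nevertheless $J^{\alpha_k}(0,0)=-T/2$ for all $k$, so Theorem 4.1(i) fails without noise.

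## 6. Conclusion

Under uniform ellipticity and concavity in the action, the first-order frozen adjoint suffices to find the global optimum, even when the volatility and the jumps are controlled. The convergence is faster than geometric and survives vanishing on-policy training errors.

The result does not show that stochastic gradient descent attains small losses on a given architecture. Its constants depend on the dimension. It also requires finite jump activity and bounded data, so it does not cover the unbounded benchmarks of Dupret and Cheridito as stated.

## 7. Appendix

### 7.1 Classical estimates

Let $Y$ be a diffusion with generator $\operatorname{Tr}[\Sigma\nabla^2]+c^\top\nabla$, whose coefficients are Borel in $t$ and Lipschitz in $x$. Assume $\kappa I\le\Sigma\le\kappa^{-1}I$ and $|c|\le\kappa^{-1}$. Write $Q_r=Q_r(0,0)$, and let $\tau$ be the exit time of $(s,Y_s)$ from $Q_1$. The constants in (K1)–(K3) depend only on $n$ and $\kappa$.

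**(K1)** (Krylov, 1980, Chapter 2.) For Borel $g$,
$$\mathbb E_{t,x}\int_t^{t+1}|g(s,Y_s)|\,ds\le C\|g\|_{L^{n+1}(\mathbb R^{n+1})}.$$

**(K2)** (Krylov and Safonov, 1980.) If $\varphi$ is continuous and $|\varphi|\le1$, then $(t,x)\mapsto\mathbb E_{t,x}\varphi(\tau,Y_\tau)$ is Hölder continuous on $\overline Q_{3/4}$, with uniform exponent and norm.

**(K3)** (Krylov, 2012; see also Lin, 2015.) There are $c_0>0$ and $M_0\ge1$ such that, for every Borel set $\Gamma\subset[\frac12,1)\times B_{1/2}$,
$$\mathbb E_{0,0}\int_0^\tau\mathbf 1_\Gamma(s,Y_s)\,ds\ge c_0|\Gamma|^{M_0}.$$

We also use linear Schauder and $W^{1,2}_q$ theory, and the Evans–Krylov theorem in the following form.

**(K4)** (Wang, 1992; Lieberman, 1996, Chapter XIV.) Let $L^a$ be uniformly elliptic second-order differential operators with uniformly bounded and uniformly Lipschitz coefficients. For small $\delta>0$, the problem $\partial_tu+\sup_a(L^au+g^a)=0$, $u(T,\cdot)=F$, has a unique bounded solution, and
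$$\|u\|_{2+\delta}\le C\Big(\|F\|_{2+\delta}+\sup_a|g^a|_\delta+\big\|\sup_ag^a\big\|_\infty\Big),$$
provided the right-hand side is finite. Here $|\cdot|_\delta$ is the Hölder seminorm.

### 7.2 Proof of Propositions 2.2 and 2.4

**Step 1: The HJB equation.** Let $V_0=0$. Let $V_{j+1}$ solve the problem in (K4) with diffusion $\frac12\sigma\sigma^\top$, drift $b-\lambda\int\gamma\,d\nu$ and
$$g^a=f+\lambda\int_E\big(V_j(t,x+\gamma)-V_j(t,x)\big)\,d\nu .$$
The maximum principle gives
$$\|(V_{j+1}-V_j)(t)\|_\infty\le C\int_t^T\|(V_j-V_{j-1})(s)\|_\infty\,ds,$$
so $V_j$ converges uniformly. By (K4) and interpolation,
$$\|V_{j+1}\|_{2+\delta}\le C+C\|V_j\|_\delta\le C'+\tfrac12\|V_j\|_{2+\delta}.$$
The limit is thus a $\mathcal C^{2+\delta}$ solution of the HJB equation. The usual verification argument, with piecewise constant near-maximizers, identifies it with $V$.

**Step 2: The linear equations.** System (2.3) has the scalar principal part $\mathcal P$. Its remaining terms define a bounded affine map from $\mathcal C^{1+\delta}$ to $\mathcal C^\delta$. Schauder estimates give a contraction on short time intervals, and hence a unique solution on $[0,T]$. The same argument solves $\partial_tu+\mathcal L^\alpha u+f=0$ with $u(T,\cdot)=F$, and Itô's formula gives $u=J^\alpha$.

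**Step 3: The optimal adjoint.** Since $\nabla_aG(\cdot,\cdot,a)$ is bounded in $\mathcal C^\delta$, strong concavity gives $\alpha^*\in\mathcal C^\delta$. Let $D=\partial_tV+G\le0$ and $v=(V(t,x+\xi)-V(t,x))/|\xi|$. Then
$$\frac{D(t,x+\xi,a)-D(t,x,a)}{|\xi|}=\partial_tv+\tfrac12\operatorname{Tr}[\sigma\sigma^\top(t,x,a)\nabla^2v]+O(1).$$
The left-hand side is nonpositive at $a=\alpha^*(t,x)$ and nonnegative at $a=\alpha^*(t,x+\xi)$. Therefore
$$\big|\partial_tv+\operatorname{Tr}[\Sigma^*\nabla^2v]\big|\le C+C|\xi|^\delta|\nabla^2v| .$$
Fix $q>n+2$. Apply the $W^{1,2}_q$ estimate on $[0,T]\times B_1(x)$, take the supremum over $x$, and absorb the last term for small $\xi$. This gives $\nabla V\in W^{1,2}_{q,\rm loc}$.

At almost every $(t,x)$, the functions $\partial_tV$ and $\nabla^2V$ are then differentiable in $x$. At such a point, $y\mapsto D(t,y,\alpha^*(t,x))$ has a maximum at $y=x$. By (2.2),
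$$\partial_t\nabla V+\mathcal B^{\alpha^*}[\nabla V]=0\quad\text{a.e.}$$
All lower-order terms in this equation belong to $\mathcal C^\delta$, so $\nabla V\in\mathcal C^{2+\delta}$ by Schauder theory. Consequently $\nabla_aG$, and with it $\alpha^*$, is Lipschitz in $x$ and $\frac12$-Hölder in $t$. ∎

### 7.3 Proof of Proposition 3.2

Set
$$\chi=\frac1{M_0(n+1)},\qquad\theta=\min\Big\{\frac18,\frac\chi3\Big\},\qquad R=\beta^{-1/2}.$$
Let $Y$ be the driftless diffusion associated with $\mathcal P$. We keep the symbols $\mathcal P$, $\Sigma$ and $Y$ after parabolic rescaling, which preserves $\kappa$. Itô's formula applies to the extension of $e$ by splitting the time interval at $T$. For vector-valued $v$,

$$\mathcal P|v|^2\ge2\kappa|\nabla v|^2-2|v|\,|\mathcal Pv| .\tag{7.1}$$

**Step 1: Proof of (3.3).** Let $S<\infty$ be the supremum of $|e|/\Psi$ over $[t_0,T]\times\mathbb R^n$. Since $\Psi(t,x+y)\le(1+|y|)\Psi(t,x)$, we have $\mathcal Se\le S\Psi$. By (3.1), (7.1) and Young's inequality,
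$$\mathcal P|e|^2\ge-CS^2\Psi^2-CS\Psi h .$$
Itô's formula gives
$$|e(t,x)|^2\le CS^2\,\mathbb E_{t,x}\int_t^T\Psi^2(s,Y_s)\,ds+CS\,\mathbb E_{t,x}\int_t^T(\Psi h)(s,Y_s)\,ds .$$
We have $\mathbb E_{t,x}\Psi^2(s,Y_s)\le C\exp(-2\beta(s-t))\Psi^2(t,x)$. The first expectation is therefore at most $CR^2\Psi^2(t,x)$.

For the second, start $Y$ at $(s,y)$ and cover $\mathbb R^n$ by the balls $B_R(y_i)$, where $y_i=y+Ri/\sqrt n$ and $i\in\mathbb Z^n$. The probability of reaching the $i$-th ball within time $R^2$ is at most $C\exp(-|i|^2/C)$. The strong Markov property and the rescaled estimate (K1) give
$$\begin{aligned}\mathbb E_{s,y}\int_s^{s+R^2}\Psi h&\le C\sum_i\exp(-|i|^2/C)\,\Psi(s,y_i)\,R^2\langle h\rangle_{Q_R(s,y_i)}\\&\le CR^{2-\theta}\Psi^2(s,y).\end{aligned}$$
Summing over $s=t+jR^2\le T$, we bound the second expectation by $CR^{2-\theta}\Psi^2(t,x)$. Thus $S^2\le CR^2S^2+CR^{2-\theta}S$. For large $\beta_0$, this yields $S\le CR^{2-\theta}$, which is (3.3).

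**Step 2: Improvement of flatness.** We claim that there are $\omega\in(0,\frac12]$, $\epsilon_0\in(0,1)$ and $C_1$ with the following property. Suppose that, on $Q_1$,
$$|v|\le1,\qquad|\mathcal Pv|\le\epsilon_0|\nabla v|+g,\qquad\langle g\rangle_{Q_1}\le\epsilon_0,\qquad\langle\Sigma-\Sigma_0\rangle_{Q_1}\le\epsilon_0,$$
where $\Sigma_0$ is constant and $\kappa I\le\Sigma_0\le\kappa^{-1}I$. Then some affine function $l$ of $x$ satisfies $|\nabla l|\le C_1$ and $|v-l|\le\omega^{2-\theta}$ on $Q_\omega$.

Consider a solution $w$ of the equation with constant coefficient $\Sigma_0$ on $Q_{3/4}$, with $|w|\le1$. Interior estimates give a constant $C_1$ such that $|\nabla w(0,0)|\le C_1$ and $w$ is within $C_1\omega^2$ of its spatial linearization at $(0,0)$ on $Q_\omega$. Choose $\omega$ with $C_1\omega^2\le\frac12\omega^{2-\theta}$. It suffices to show that any sequence $v_j$ satisfying the hypotheses with $\epsilon_j\to0$ in place of $\epsilon_0$ has a subsequence converging uniformly on $Q_{3/4}$ to such a $w$.

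By (7.1), Itô's formula and (K1), $\mathbb E_{t,x}\int_t^\tau|\nabla v_j|^2\le C$. Hence, uniformly on $Q_1$,
$$\mathbb E_{t,x}\int_t^\tau|\mathcal P_jv_j|\le C\epsilon_j .$$
So $v_j$ is within $C\epsilon_j$ of $\mathbb E_{t,x}v_j(\tau,Y_\tau)$. By (K2), a subsequence converges uniformly on $\overline Q_{3/4}$ to a continuous function $v_\infty$. We may also assume that $\Sigma_j\to\Sigma_0$ in $L^{n+1}(Q_1)$ for a constant matrix $\Sigma_0$.

Let $w$ solve the $\Sigma_0$-equation on $Q_{3/4}$ with lateral and terminal data $v_\infty$. For $r<3/4$, apply Itô's formula to $v_j-w$ until the exit from $Q_r$. On $Q_r$ we have $|\mathcal P_jw|\le C_r|\Sigma_j-\Sigma_0|$, so the integral terms tend to zero by (K1). Thus $\sup_{Q_r}|v_\infty-w|$ is at most the supremum over the lateral and terminal boundary of $Q_r$. Letting $r\uparrow3/4$ gives $v_\infty=w$ and proves the claim.

**Step 3: Affine approximation down to a critical scale.** Fix $(t,x)$ with $t\in[t_0,T]$, and put
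$$\bar\Psi=4\Psi(t,x),\qquad\rho=(2K\bar\Psi/\epsilon_0)^{1/\theta},\qquad\Phi=1\wedge(|\nabla e|+\mathcal Se).$$
Then $\Psi\le\bar\Psi$ on $[t,\infty)\times B_3(x)$. If $\rho>1$, then (3.4) follows from $[\Phi]\le1$. Assume therefore that $\rho\le1$.

We show that, for every $(t',x')\in[t,\infty)\times B_2(x)$, there is an affine function $l$ with

$$|\nabla l|\le CR^{1-\theta}\bar\Psi,\qquad|e-l|\le C\rho^2\ \text{ on }Q_\rho(t',x').\tag{7.2}$$

If $\rho>R$, this follows from (3.3) with $l=0$, since $\bar\Psi\le C\rho^\theta$.

If $\rho\le R$, put $r_j=\omega^jR$, $C_2=C_1/(1-\omega^{1-\theta})$ and $B=C_3\bar\Psi$, with $C_3$ large. As long as $r_j\ge\rho$, we construct affine functions $l_j$ such that
$$|e-l_j|\le Br_j^{2-\theta}\ \text{ on }Q_{r_j}(t',x'),\qquad|\nabla l_j|\le C_1B\sum_{i<j}r_i^{1-\theta}\le C_2BR^{1-\theta}.$$
By (3.3), we may take $l_0=0$. Given $l_j$, set
$$v(s,y)=\frac{(e-l_j)(t'+r_j^2s,\,x'+r_jy)}{Br_j^{2-\theta}} .$$
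By (3.1), $|\mathcal Pv|\le Kr_j|\nabla v|+g$, where $g$ is the rescaling of $KB^{-1}r_j^\theta(|\nabla l_j|+\mathcal Se+h)$. Using (3.3) and $[h]\le\bar\Psi$, we get
$$\langle g\rangle_{Q_1}\le KC_2R+C/C_3 .$$
Since $r_j\ge\rho$, we also have
$$\langle\Sigma-\Sigma^*(t',x')\rangle_{Q_{r_j}(t',x')}\le K\bar\Psi r_j^{-\theta}+CR\le\epsilon_0/2+CR .$$
For large $C_3$ and $\beta_0$, Step 2 applies, and scaling back gives $l_{j+1}$. The last index with $r_j\ge\rho$ satisfies $r_j\le\rho/\omega$. As $B\rho^{2-\theta}\le C\rho^2$, the function $l=l_j$ satisfies (7.2).

**Step 4: The gradient below the critical scale.** At scales smaller than $\rho$, the matrix $\Sigma$ need not be close to a constant. We use (K3) instead. Put $\rho'=\rho^{3/2}$ and
$$v(s,y)=(e-l)(t'+\rho'^2s,\,x'+\rho'y)/\rho' .$$
Since $\rho\le1$, the quantities $|\nabla l|$, $\mathcal Se$ and $h$ are bounded by $C$ on $Q_\rho(t',x')$. Hence, on $Q_1$,
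$$|v|\le C\rho^{1/2},\qquad|\mathcal Pv|\le K|\nabla v|+C\rho^{1/2}.$$
By (7.1), $\mathcal P|v|^2\ge\kappa|\nabla v|^2-C\rho$, and therefore $\mathbb E_{0,0}\int_0^\tau|\nabla v|^2\le C\rho$.

Let $\Gamma$ be the subset of $Q_{1/2}(\frac12,0)$ on which $|\nabla v|>\rho^{1/4}$. Its expected occupation time before $\tau$ is at most $C\rho^{1/2}$. By (K3), $|\Gamma|\le C\rho^{1/(2M_0)}$. The choice of $\theta$ now gives
$$\langle1\wedge|\nabla v|\rangle_{Q_{1/2}(1/2,0)}\le\rho^{1/4}+C\rho^{\chi/2}\le C\rho^{3\theta/2}.$$

Put $t''=t+\rho'^2/2$. We have $\Phi\le\mathcal Se+|\nabla l|+1\wedge|\nabla e-\nabla l|$. By (3.3) and (7.2), every cylinder $Q$ of radius $\rho'/2$ based in $[t'',\infty)\times B_2(x)$ thus satisfies

$$\langle\Phi\rangle_Q\le CR^{1-\theta}\bar\Psi+C\rho^{3\theta/2}.\tag{7.3}$$

**Step 5: Proof of (3.4).** For $\rho'<r\le1$, the cylinder $Q_r(t'',x)$ is covered by at most $C(r/\rho')^{n+2}$ such cylinders. It therefore satisfies (7.3) with a larger constant. For $r\le\rho'$, we simply have $r^\theta\langle\Phi\rangle_{Q_r(t'',x)}\le\rho^{3\theta/2}$.

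Hence $[\Phi](t'',x)$ is bounded by the right-hand side of (7.3). By (3.2), passing from $t''$ to $t$ adds at most $\rho^{3\theta/2}$. Since $\rho^{3\theta/2}\le C\bar\Psi^{3/2}$, this proves (3.4). ∎

### 7.4 Proof of Proposition 3.3

Up to a null set, $D$ is covered by finitely many sets $[s,2s)\times B_r$ with $2s\le T$. We choose $r$ so large that $\mathbb P(X_0\in B_r)>0$. One of these sets contains a fixed fraction of the measure of $\Gamma$.

With a positive probability that does not depend on the policy, $X_0\in B_r$ and the dominating Poisson measure has no atom in $[0,T]$. Conditionally on this event and on $X_0$, the state is a diffusion with bounded drift $b-\lambda\int\gamma\,d\nu$. The map
$$(t,y)\mapsto\Big(\frac t{2s},\frac{y-X_0}{4r}\Big)$$
sends $[s,2s)\times B_r$ into $[\frac12,1)\times B_{1/2}$. We conclude by (K3), applied with an ellipticity constant that depends only on the data, $s$ and $r$. ∎

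### 7.5 Proof of Theorem 4.1

Write $h_k=|\alpha_k-\alpha^*|$, $e_k=p_k-\nabla V$ and $\Phi_k=1\wedge(|\nabla e_k|+\mathcal Se_k)$.

**Step 1: A pointwise recursion.** By (2.2) and $\bar\gamma\in L^2(\nu)$, for every $a\in A$,
$$|\mathcal R^a[p_k]-\nabla_aG(\cdot,a)|\le C(|\nabla e_k|+\mathcal Se_k).$$

Under (P), let $a=\alpha_{k+1}$, and let $\xi\in\mathcal N_A(a)$ be nearest to $\mathcal R^a[p_k]$. Strong concavity and optimality of $\alpha^*$ give
$$\mu h_{k+1}^2\le\nabla_aG(\cdot,a)^\top(\alpha^*-a)\le|\nabla_aG(\cdot,a)-\xi|\,h_{k+1}.$$
In this case we set $\vartheta=0$.

Under (G), the map $a\mapsto\Pi_A(a+\eta\nabla_aG)$ fixes $\alpha^*$ and is Lipschitz with constant $\vartheta=(1-2\eta\mu+\eta^2L^2)^{1/2}<1$.

Since $A$ is bounded, in both cases

$$h_{k+1}\le\vartheta h_k+C\Phi_k+C(1\wedge\varepsilon_k).\tag{7.4}$$

**Step 2: Geometric convergence.** Put $\epsilon=\bar\varepsilon^{\,\theta/(n+2)}$ and
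$$m_k(t_0)=\sup_{t_0\le t\le T,\ x}\exp(-\beta(T-t))\,[h_k](t,x).$$
Apply (3.4) with $w_1=0$ and $w_0\downarrow m_k(t_0)$. Together with (7.4) and (3.2), this gives, for every $t_0$ and every $\beta\ge\beta_0$,

$$m_{k+1}\le\Big(\vartheta+C_0\beta^{-(1-\theta)/2}+C_0\sqrt{\exp(\beta T)\,m_k}\Big)m_k+C_0\epsilon,\tag{7.5}$$

with $C_0$ independent of $\beta$. The second bound in (3.2) gives

$$m_k(t_0-s)\le m_k(t_0)+Ks^{\theta/2}\quad(0\le s\le t_0),\qquad m_k(T)=0 .\tag{7.6}$$

Let $\vartheta_1=(1+\vartheta)/2$. Fix $\beta$, and then $m_*>0$, so that the factor in (7.5) is at most $\vartheta_1$ whenever $m_k\le m_*$. Choose $s>0$ with $Ks^{\theta/2}\le m_*/2$, and an integer $j_0$ with $\vartheta_1^{j_0}\le\frac14$.

Suppose first that $C_0\epsilon\le(1-\vartheta_1)m_*/4$. If $m_k(t_0)\le m_*$, then (7.5) gives $m_i(t_0)\le m_*/2$ for all $i\ge k+j_0$. By (7.6), $m_i((t_0-s)^+)\le m_*$ for these $i$. Starting from $t_0=T$, we reach $m_k(0)\le m_*$ after at most $j_0\lceil T/s\rceil$ iterations, whatever $\alpha_0$ is. Then (7.5) yields

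$$u_k:=\sup_{t,x}[h_k](t,x)\le C(\vartheta_1^k+\epsilon).\tag{7.7}$$

For larger $\epsilon$, (7.7) follows from $u_k\le K$. Applying (3.3) to $e_k$ and to $V-J^{\alpha_k}$ gives $\mathcal E_k\le Cu_k$. Since $\bar\varepsilon\le T|B_1|$, this proves (ii) under (G), with $\zeta=3\theta/(4(n+2))$.

**Step 3: The rate under (P).** Here $\vartheta=0$ and $\vartheta_1=\frac12$. It suffices to treat large $k$. Put $j=\lceil k/8\rceil$. If $\epsilon\ge2^{-j}$, then (7.7) already gives $u_k\le C\epsilon$.

Otherwise $u_i\le C2^{-j}$ for all $i\ge j$. Use (7.5) with $t_0=0$ and a new $\beta$, defined by $\exp(\beta T)=2^{j/4}$. As $\theta\le\frac18$, the factor in (7.5) is at most $C'k^{-7/16}\le\frac12$ at every step $i\ge j$. Hence
$$u_k\le2^{j/4}m_k(0)\le C\big(C'k^{-7/16}\big)^{k-j}+C\,2^{j/4}\epsilon\le Ck^{-k/3}+C\epsilon^{3/4},$$
because $\frac7{16}\cdot\frac78>\frac13$. This proves (ii) under (P).

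**Step 4: On-policy errors.** Under the hypothesis of (i), Proposition 3.3 shows that $\varepsilon_k\to0$ locally in Lebesgue measure. This is the only property of the errors that we use. By (3.2), $[1\wedge\varepsilon_k]\to0$ locally uniformly.

With $\beta$, $m_*$ and $s$ from Step 2, define
$$\bar m(t_0)=\sup_{r>0}\ \limsup_{k\to\infty}\ \sup_{t_0\le t\le T,\ |x|\le r}\exp(-\beta(T-t))\,[h_k](t,x).$$
Take $w_0>\bar m(t_0)$ and $0<w_1\le w_0$. The bound $[h_k]\le\Psi$ is automatic for $|x|\ge K/w_1$. It therefore holds on all of $[t_0,T]\times\mathbb R^n$ once $k$ is large.

Apply (3.4) and (7.4) on $\{|x|\le r\}$. Let $k\to\infty$, then $w_1\downarrow0$, then $w_0\downarrow\bar m(t_0)$, and finally $r\to\infty$. We obtain
$$\bar m\le\Big(\vartheta+C_0\beta^{-(1-\theta)/2}+C_0\sqrt{\exp(\beta T)\,\bar m}\Big)\bar m .$$
Thus $\bar m(t_0)\le m_*$ implies $\bar m(t_0)=0$. Since $\bar m$ also satisfies (7.6), finitely many backward steps of length at most $s$ give $\bar m(0)=0$. In particular, $\alpha_k\to\alpha^*$ locally in measure.

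Finally, (3.3) applies for large $k$ with arbitrarily small $w_0=w_1$. Hence $e_k$ and $V-J^{\alpha_k}$ tend to zero locally uniformly. ∎

### 7.6 Proof of Corollary 4.2

Let $d_k=\hat p_k-p_k$. These fields are uniformly bounded, by (3.3) with $w_0=K$ and $w_1=0$. The error (P) satisfies
$$\varepsilon_k\le\operatorname{dist}\big(\mathcal R^{\alpha_{k+1}}[\hat p_k],\mathcal N_A(\alpha_{k+1})\big)+C\big(|\nabla d_k|+\mathcal Sd_k\big).$$
By Step 4 of Appendix 7.5, it suffices to show that each term tends to zero locally in measure. For the first term, this follows from Proposition 3.3.

Equation (2.3) gives
$$|\mathcal Pd_k|+|(\partial_t+\mathcal L^{\alpha_k})d_k|\le C(|\nabla d_k|+\Lambda_k).$$
As in (7.1), both $\mathcal P|d_k|^2$ and $(\partial_t+\mathcal L^{\alpha_k})|d_k|^2$ are then at least $\kappa|\nabla d_k|^2-C\Lambda_k|d_k|$. Itô's formula for $(T-t)|d_k|^2(t,X^k_t)$ yields
$$\kappa\,\mathbb E\int_0^T(T-t)|\nabla d_k|^2(t,X^k_t)\,dt\le\ell_k^{\rm reg}+C\Lambda_k(\ell_k^{\rm reg})^{1/2}\longrightarrow0 .$$
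By Proposition 3.3, $\nabla d_k\to0$ locally in measure.

Now let $(t,x)$ range over a compact subset of $(0,T)\times\mathbb R^n$. Applying Proposition 3.3 to the set $\{|d_k|>(\ell_k^{\rm reg})^{1/4}\}$ gives, for some $c>0$,
$$\big\||d_k|^2\big\|_{L^{n+1}([t,T]\times B_1(x))}\le C(\ell_k^{\rm reg})^c .$$
For the driftless diffusion $Y$, Itô's formula gives
$$|d_k(t,x)|^2\le\mathbb E_{t,x}|d_k(t+u,Y_{t+u})|^2+C\Lambda_ku .$$
Average over $u\in[0,s]$ for small $s$. Using (K1) and $\mathbb P(|Y_{t+u}-x|\ge1)\le Cu$, we obtain
$$|d_k(t,x)|^2\le Cs^{-1}(\ell_k^{\rm reg})^c+C\Lambda_ks .$$
The choice $s=(\ell_k^{\rm reg})^{c/2}$, or $s\downarrow0$ if this loss vanishes, shows that $d_k\to0$ locally uniformly on $(0,T)\times\mathbb R^n$. Since the $d_k$ are uniformly bounded, the same holds for $\mathcal Sd_k$. ∎
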